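# A SHORT PROOF OF THE DIACONIS–FREEDMAN THEOREM ON PARTIAL EXCHANGEABILITY

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Consider the laws of a Polish-valued sequence that have a prescribed, consistent system of conditional distributions given sufficient statistics. Diaconis and Freedman showed that each such law is a unique mixture of extreme ones, and that the extreme ones are limits of the prescribed distributions. This note gives a short proof of their theorem and of its projective version. The proof works with the functions whose prescribed conditional mean is zero. It needs no iterated conditioning, no Kolmogorov extension and no descriptive set theory.

## 1. Introduction

Suppose a sequence $X_1,X_2,\ldots$ of zeros and ones is exchangeable. Once $S_n=X_1+\cdots+X_n$ is known, all orderings of the first $n$ terms are equally likely. De Finetti (1937) showed that the sequence is then produced by tossing a coin of random bias. The hypothesis can also be put linearly: any function of $X_1,\ldots,X_n$ whose average over permutations vanishes, such as $X_1-X_2$, has mean zero. This is the form that will be generalized here.

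Diaconis and Freedman (1984), cited below as DF, extended de Finetti's theorem to general sufficient statistics. Related theories are due to Föllmer (1975), Dynkin (1978) and Lauritzen (1982). The Dynkin–Föllmer argument has become the standard one; see Georgii (1988, Chapter 7), Preston (2008, Section 13), or Friedli and Velenik (2017, Chapter 6). The rest of this section states the theorem. Section 2 has an example, a comparison with earlier proofs, and the sources of the ideas used. Section 3 proves a version that contains both Theorem 1.1 and Theorem 4.1 of DF.

As in DF, a *Polish space* means a Borel subset of a compact metric space. Take Polish spaces $\Omega_1,\Omega_2,\ldots$, with product $\Omega$ and coordinates $X_1,X_2,\ldots$. At stage $n$ the data are:

- a Borel statistic $T_n$ from $\Omega_1\times\cdots\times\Omega_n$ into a Polish space $W_n$;
- probabilities $Q_{n,t}$ on $\Omega_1\times\cdots\times\Omega_n$, Borel in $t\in W_n$.

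Write $T_n$ also for $T_n(X_1,\ldots,X_n)$, and "r.c.d." for regular conditional distribution. A probability $P$ on $\Omega$ belongs to $M_Q$ if, for every $n$, the kernel $Q_{n,T_n}$ is an r.c.d. under $P$ for $(X_1,\ldots,X_n)$ given $T_n$. The consistency conditions, imposed for all $n$ and $t$, are these.

$$Q_{n,t}\{T_n=t\}=1. \tag{1.1}$$

$$T_n(x)=T_n(x')\ \text{ implies }\ T_{n+1}(x,y)=T_{n+1}(x',y)\ \text{ for every } y\in\Omega_{n+1}. \tag{1.2}$$

$$\text{Under } Q_{n+1,t},\ \ Q_{n,T_n}\text{ is an r.c.d. for }(X_1,\ldots,X_n)\text{ given }(T_n,X_{n+1}). \tag{1.3}$$

Put
$$\hat\Sigma^{(n)}=\sigma(T_n,X_{n+1},X_{n+2},\ldots),\qquad \hat\Sigma=\bigcap_n\hat\Sigma^{(n)}.$$
*Weak-star* convergence of $Q_{n,t_n}$ to a probability on $\Omega$ means weak convergence of the law of $(X_1,\ldots,X_k)$ for every $k$.

**Theorem 1.1** (Diaconis and Freedman): *Under (1.1–3) there are a set $E\in\hat\Sigma$ and probabilities $Q_x$ on $\Omega$, depending $\hat\Sigma$-measurably on $x\in E$, with the following properties.*

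(a) *Every $P\in M_Q$ has $P(E)=1$. For every $x\in E$, $Q_{n,T_n(x)}\to Q_x$ weak-star.*

(b) *The set $\{Q_x:x\in E\}$ is exactly the set of extreme points of $M_Q$. Each $Q_x$ is $0$–$1$ on $\hat\Sigma$.*

(c) *Under every $P\in M_Q$, the kernel $Q_x$ is an r.c.d. given $\hat\Sigma$. Thus, with $\hat P=P|_{\hat\Sigma}$,*
$$P=\int_E Q_x\,\hat P(dx).$$

(d) *The mixture is unique. That is, let $\Sigma_E$ be the σ-field on $E$ generated by the maps $x\mapsto Q_x(A)$. If $P\in M_Q$ and $P=\int_E Q_x\,\mu(dx)$ for a probability $\mu$ on $\Sigma_E$, then $\mu=P$ on $\Sigma_E$.*

(e) *A law $P\in M_Q$ is extreme iff it is $0$–$1$ on $\hat\Sigma$, and iff $P\{x\in E:Q_x=P\}=1$.*

By (b), part (d) says that only one probability on the extreme points averages to $P$.

For coin tossing, $T_n=S_n$. The $Q_{n,S_n}$-probability of a given initial string with $j$ ones and $k-j$ zeros is $(S_n)_j(n-S_n)_{k-j}/(n)_k$, in falling factorials. So on $E$ the frequency $S_n/n$ has a limit $\lambda$, and $Q_x$ gives the string probability $\lambda^j(1-\lambda)^{k-j}$. Then (c) is de Finetti's theorem.

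Two observations drive the proof. Call $h$ *null at stage $n$* if $\int h\,dQ_{n,t}=0$ for all $t$.

1. By (1.3), a function null at stage $n$, multiplied by a bounded function of $(T_n,X_{n+1})$, is null at stage $n+1$. Repeating the multiplication gives all the conditional distributions that are needed.
2. Suppose an arbitrary probability $P$ satisfies the strong law $\int f\,dQ_{n,T_n}\to\int f\,dP$ a.s. for a suitable countable class of $f$. Taking $f$ null shows that $P\in M_Q$. So one test establishes both membership and extremality.

## 2. An example and remarks

Some test is unavoidable, because a limit of the $Q_{n,T_n(x)}$ need not be extreme.

**Example 2.1:** Take $\Omega_i=\{0,1\}$. Let $T_n$ be $0$ on the string $0\cdots0$, be $1$ on $1\cdots1$, and be $*$ otherwise. Let $Q_{n,0}$ and $Q_{n,1}$ be the corresponding point masses. For $n\ge2$, let $Q_{n,*}$ give mass $\frac12$ to each of $0\cdots01$ and $1\cdots10$.

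Conditions (1.1) and (1.2) are clear. Under any $Q_{n+1,t}$ the first $n$ symbols are all equal, so $T_n$ determines them, and (1.3) holds. The point masses at the two constant sequences lie in $M_Q$. For every nonconstant $x$, the limit of $Q_{n,T_n(x)}$ is their midpoint.

Such behavior is familiar from Martin boundaries. Since the $\Omega_i$ are finite, it supplies the example missing from the remark after Lemma 4.15 of DF.

**Remark 2.1:** *Uniqueness.* Part (d) is the uniqueness statement of DF, as made precise in their Lemma 4.15. One cannot replace $\Sigma_E$ by $\hat\Sigma$. If $P$ is fair coin tossing and $Q_x=P$, then $\mu=\delta_x$ represents $P$. But the finite rearrangements of $x$ form a set in $\hat\Sigma$ of $\mu$-measure one and $P$-measure zero.

**Remark 2.2:** *Comparison with earlier proofs.* The proof in DF has eighteen lemmas and a proposition. The main replacements are as follows.

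| Task | In DF | Here |
|---|---|---|
| Condition on the whole future | Lemmas 4.1–6, repeated for $\hat\Sigma$ in Lemma 4.18 and Proposition 4.1 | The inclusion (3.4), iterated |
| Build the limit | A limit at each level, a consistency argument, and Kolmogorov extension | One use of the Riesz theorem |
| Show the limit is in $M_Q$ and is $0$–$1$ | Lemmas 4.10–14 | One test, checked by one variance |
| Express $T_{n+1}$ measurably through $(T_n,X_{n+1})$ | Blackwell's saturation theorem | The identity (3.7) |

The shortest earlier route I know is the Dynkin–Föllmer argument in its form for Gibbs measures. It starts from decreasing σ-fields with known conditional distributions, so the first and last tasks in the table must still be done before it applies. After building the limit kernel, it proves by separate almost-sure arguments that the kernel lies in the given class and that it is tail-trivial. Here those two arguments become one. The backward martingale theorem, which that route quotes, is proved below in the few lines needed.

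**Remark 2.3:** *Sources.* The plan of taking a limit and discarding the bad limits is that of DF and Dynkin, and appears already in Oxtoby (1952). The variance calculation, the uniqueness argument, and the steps (ii) ⇒ (iii) ⇒ (iv) of Lemma 3.5 are standard in this literature. Building measures on a compact space and pulling them back is also standard; see DF and Preston (2008).

Strong-law criteria for ergodicity are well known for measures already assumed to lie in the class; see Bufetov (2011, Propositions 7 and 8). Multiplying unbiased estimators of zero by statistics is a device from estimation theory, as in Bahadur (1957). Lemma 3.3 follows the style of Andersen and Jessen (1948), with the limsup threshold used by Keane and Petersen (2006) for the ergodic theorem.

What I have not found elsewhere is a proof of this theorem built on the two observations of Section 1.

## 3. Mathematical appendix

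Let $\mathscr X_n$ be a Borel subset of a compact metric space $C_n$, and let $p_{n+1}:\mathscr X_{n+1}\to\mathscr X_n$ be Borel and onto. The projective limit
$$\mathscr X=\{(x_1,x_2,\ldots):x_n\in\mathscr X_n,\ p_{n+1}(x_{n+1})=x_n\text{ for all }n\}$$
is a Borel subset of the compact metrizable space $C=\prod_n C_n$. Its coordinates are denoted $\xi_n$. A function on $\mathscr X_n$ is also regarded, by composition, as a function on each later $\mathscr X_m$ and on $\mathscr X$.

Let $T_n$ be a Borel map from $\mathscr X_n$ into a Polish space $W_n$, and let $Q_{n,t}$ be probabilities on $\mathscr X_n$, Borel in $t\in W_n$. Now $M_Q$ consists of the probabilities on $\mathscr X$ under which $Q_{n,T_n}$ is an r.c.d. for $\xi_n$ given $T_n$, for every $n$. Weak-star convergence means weak convergence of the law of each $\xi_k$ on $\mathscr X_k$.

To treat both theorems of DF together, allow a further Borel map $Y_{n+1}$ from $\mathscr X_{n+1}$ into a Polish space, and put $Z_n=(T_n,Y_{n+1})$. The assumptions, for all $n$ and $t$, are:

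$$Q_{n,t}\{T_n=t\}=1. \tag{3.1}$$

$$\text{Under }Q_{n+1,t},\ \ Q_{n,T_n}\text{ is an r.c.d. for }p_{n+1}\text{ given }Z_n. \tag{3.2}$$

Put $\Sigma^{(n)}=\sigma(Z_n,Z_{n+1},\ldots)$ and $\Sigma=\bigcap_n\Sigma^{(n)}$.

**Theorem 3.1:** *Under (3.1–2), all the conclusions of Theorem 1.1 hold with $\mathscr X$ and $\Sigma$ in place of $\Omega$ and $\hat\Sigma$.*

With constant $Y$'s, this is Theorem 4.1 of DF.

Besides elementary measure theory, the proof uses two textbook facts.

- *Riesz theorem.* On the continuous functions on a compact metric space, a positive linear functional sending $1$ to $1$ is integration against a unique probability.
- *Open-set criterion.* Probabilities $\mu_n$ on a metric space converge weakly to $\mu$ iff $\liminf\mu_n(G)\ge\mu(G)$ for every open $G$.

Write $Pf$ for $\int f\,dP$. Let $B_n$ be the space of bounded Borel functions on $\mathscr X_n$, so $B_n\subset B_{n+1}$. Define
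$$K_nf=Q_{n,T_n}f\quad(f\in B_n),\qquad N_n=\{h\in B_n:Q_{n,t}h=0\text{ for all }t\}.$$
The members of $\bigcup_nN_n$ are the *null functions*. For $f\in\bigcup_nB_n$, put
$$f^*=\limsup_{n\to\infty}K_nf.$$
This function is bounded and $\Sigma$-measurable, because $K_nf$ is a Borel function of $T_n$.

For each $n$, choose a countable set $D_n$ that is uniformly dense in the continuous functions on $C_1\times\cdots\times C_n$. Then $D=\bigcup_nD_n$ is dense in the continuous functions on $C$. A point of $\mathscr X_n$ determines its predecessors, so each $f\in D_n$ also defines a member of $B_n$. Put
$$H=\{f-K_nf:\ n\ge1,\ f\in D_n\}.$$
Below, $g$ and $g_j$ denote bounded Borel functions.

**Lemma 3.1:** *We have $N_n=\{f-K_nf:f\in B_n\}$. A probability $P$ on $\mathscr X$ lies in $M_Q$ iff $Ph=0$ for every null $h$, and it suffices to check $h\in H$.*

*Proof:* By definition, $P\in M_Q$ iff all the functions
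$$g(T_n)\,(f-K_nf),\qquad n\ge 1,\ f\in B_n, \tag{3.3}$$
have mean zero. By (3.1), the function (3.3) equals $g(t)(f-Q_{n,t}f)$ a.s. under $Q_{n,t}$, so it lies in $N_n$. Conversely, any $h\in N_n$ equals $h-K_nh$. This proves all but the last clause.

If $P$ annihilates $H$, the two probabilities $f\mapsto Pf$ and $f\mapsto PK_nf$ on $\mathscr X_n$ agree on $D_n$. They therefore agree on all continuous functions on $C_n$, and so are equal. Hence $P$ annihilates $N_n$. □

In particular, $M_Q$ is convex. The next lemma is the only place where (3.2) is used.

**Lemma 3.2:** *If $h$ is null, then $h^*=0$ everywhere. If $P\in M_Q$ and $f\in B_n$, then $E_P(f\mid\Sigma^{(n)})=K_nf$ a.s.*

*Proof:* For $h\in N_n$, condition (3.2) gives $Q_{n+1,t}[g(Z_n)h]=Q_{n+1,t}[g(Z_n)K_nh]=0$. That is,
$$g(Z_n)\,N_n\subset N_{n+1}. \tag{3.4}$$
With $g=1$, this shows that $K_mh=0$ for all $m\ge n$, so $h^*=0$.

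Repeated use of (3.4) gives
$$g_m(Z_m)\cdots g_n(Z_n)\,(f-K_nf)\in N_{m+1},$$
so this product has $P$-mean zero. Take the $g_j$ to be indicators. Then $f-K_nf$ integrates to zero over each set of a π-system that contains $\mathscr X$ and generates $\Sigma^{(n)}$, hence over each set of $\Sigma^{(n)}$. □

**Lemma 3.3:** *If $P\in M_Q$ and $f\in B_k$, then $K_nf\to f^*=E_P(f\mid\Sigma)$ a.s.*

*Proof:* By Lemma 3.2 this is a case of the backward martingale theorem. Here is a direct argument. Fix $A\in\Sigma$ and $\varepsilon>0$. The sets $A_n=A\cap\{K_nf>f^*-\varepsilon\}$, $n\ge k$, have union $A$. For $k\le n\le m$, the set
$$A_n\setminus(A_{n+1}\cup\cdots\cup A_m)$$
lies in $\Sigma^{(n)}$. Over it, the integral of $f$ equals that of $K_nf$, which is at least that of $f^*-\varepsilon$. These sets partition $A_k\cup\cdots\cup A_m$. Sum over $n$, let $m\to\infty$, and let $\varepsilon\to0$, to get $\int_Af\,dP\ge\int_Af^*\,dP$.

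Hence $\limsup K_nf\le E_P(f\mid\Sigma)$ a.s. The same inequality for $-f$ finishes the proof. □

**Lemma 3.4:** *There are a set $L\in\Sigma$ and probabilities $Q_x$ on $\mathscr X$, depending $\Sigma$-measurably on $x\in L$, such that $Q_{n,T_n(x)}\to Q_x$ weak-star and $Q_xf=f^*(x)$ for $f\in D$. For every $P\in M_Q$, we have $P(L)=1$, and $Q_x$ is an r.c.d. given $\Sigma$.*

*Proof:* Let $L_0\in\Sigma$ be the set where $K_nf$ converges for all $f\in D$. By Lemma 3.3, $P(L_0)=1$ for all $P\in M_Q$.

Fix $x\in L_0$. Regard $Q_{n,T_n(x)}$ as a probability on $C$, filling in the earlier coordinates by the maps $p_j$ and the later ones by fixed points. The integrals of each $f\in D$ converge to $f^*(x)$. By density, the integrals of every continuous function on $C$ converge. The Riesz theorem gives a weak limit $Q_x$ on $C$.

Consider the bounded Borel $f$ on $C$ for which $x\mapsto Q_xf$ is $\Sigma$-measurable on $L_0$ and is a version of $E_P(f\mid\Sigma)$ for every $P\in M_Q$. They form a vector space closed under bounded pointwise limits. This space contains $D$ by Lemma 3.3. So it contains all continuous functions, and then all bounded Borel functions. Taking $f=1_{\mathscr X}$ shows that
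$$L=\{x\in L_0:Q_x(\mathscr X)=1\}$$
is in $\Sigma$ and has probability one under every $P\in M_Q$.

For $x\in L$, the laws of $\xi_k$ under $Q_{n,T_n(x)}$, $n\ge k$, converge weakly on $C_k$. They and their limit are carried by $\mathscr X_k$. Open sets of $\mathscr X_k$ are traces of open sets of $C_k$, so the open-set criterion gives weak convergence on $\mathscr X_k$. □

Say that a probability $P$ on $\mathscr X$ *obeys the strong law* if
$$f^*=Pf\quad P\text{-a.s., for every } f\in D\cup H. \tag{3.5}$$
Here $P$ is not assumed to lie in $M_Q$.

**Lemma 3.5:** *For a probability $P$ on $\mathscr X$, the following are equivalent.*

(i) *$P$ obeys the strong law.*

(ii) *$P\in M_Q$ and $P\{x\in L:Q_x=P\}=1$.*

(iii) *$P$ is an extreme point of $M_Q$.*

(iv) *$P\in M_Q$ and $P$ is $0$–$1$ on $\Sigma$.*

*Proof:* (i) ⇒ (ii). For $h\in H$ we have $h^*=0$, so (3.5) gives $Ph=0$. Thus $P\in M_Q$ by Lemma 3.1. Then almost every $x$ lies in $L$ and satisfies $Q_xf=f^*(x)=Pf$ for all $f\in D$. For such $x$, $Q_x=P$.

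(ii) ⇒ (iii). Suppose $P=aP_1+(1-a)P_2$, with $0<a<1$ and $P_i\in M_Q$. Then $Q_x=P$ also holds $P_i$-a.s. By Lemma 3.4, $P_i=\int Q_x\,P_i(dx)=P$.

(iii) ⇒ (iv). Suppose $A\in\Sigma$ and $0<P(A)<1$. For null $h$, Lemmas 3.2 and 3.3 give $\int_Ah\,dP=\int_Ah^*\,dP=0$. So $P(\cdot\mid A)\in M_Q$, and likewise $P(\cdot\mid A^c)\in M_Q$. These laws are distinct and $P$ is a proper mixture of them, contrary to (iii).

(iv) ⇒ (i). By Lemma 3.3, $f^*=E_P(f\mid\Sigma)=Pf$ a.s. □

**Lemma 3.6:** *Let $E$ be the set of $x\in L$ for which $Q_x$ obeys the strong law. Then $E\in\Sigma$, and $P(E)=1$ for every $P\in M_Q$.*

*Proof:* The set $E$ is the common zero set in $L$ of the countably many functions
$$\int\big(f^*(y)-Q_xf\big)^2\,Q_x(dy)=Q_x[(f^*)^2]-2\,(Q_xf^*)(Q_xf)+(Q_xf)^2, \tag{3.6}$$
with $f\in D\cup H$. The right side is $\Sigma$-measurable in $x$, so $E\in\Sigma$.

Let $P\in M_Q$. Since $Q_x$ is an r.c.d. given $\Sigma$ and $f^*$ is a version of $E_P(f\mid\Sigma)$, almost every $x$ satisfies
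$$Q_xf=Q_xf^*=f^*(x),\qquad Q_x[(f^*)^2]=f^*(x)^2.$$
So (3.6) vanishes $P$-a.s. □

*Proof of Theorem 3.1:* Lemmas 3.4 and 3.6 give (a) and (c). Lemma 3.5 then gives (e).

For (b), if $x\in E$ then $Q_x$ is an extreme point of $M_Q$ and is $0$–$1$ on $\Sigma$, by Lemma 3.5. Conversely, if $P$ is extreme, the set $\{x\in E:Q_x=P\}$ has probability one, so it is nonempty.

For (d), let $A\in\Sigma_E$ and $x\in E$. By (b) and (e), $Q_x$ is carried by $\{y\in E:Q_y=Q_x\}$. Every $\Sigma_E$-measurable function is constant on this set, so $Q_x(A)=1_A(x)$. Therefore
$$P(A)=\int_EQ_x(A)\,\mu(dx)=\mu(A).\qquad\square$$

*Proof of Theorem 1.1:* Take $\mathscr X_n=\Omega_1\times\cdots\times\Omega_n$, let $p_{n+1}$ delete the last coordinate, and let $Y_{n+1}=X_{n+1}$. Then $\mathscr X$ is identified with $\Omega$, and (3.1) and (3.2) are (1.1) and (1.3). It remains to check that $\Sigma^{(n)}=\hat\Sigma^{(n)}$.

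By (1.1) and (1.2), for $x\in\mathscr X_n$ and $y\in\Omega_{n+1}$,
$$g\big(T_{n+1}(x,y)\big)=\int g\big(T_{n+1}(x',y)\big)\,Q_{n,T_n(x)}(dx'), \tag{3.7}$$
because the integrand is a.s. equal to the left side. The right side is a Borel function of $(T_n(x),y)$, being the integral of a bounded Borel function against a Borel kernel. So $T_{n+1}$ is $\sigma(T_n,X_{n+1})$-measurable. By induction, every $T_m$ with $m\ge n$ is $\hat\Sigma^{(n)}$-measurable. Hence
$$\Sigma^{(n)}=\sigma(T_n,X_{n+1},T_{n+1},X_{n+2},\ldots)=\hat\Sigma^{(n)},$$
and Theorem 3.1 applies. □
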